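# Parameter-free Online Learning in All Unitarily Invariant Norms at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic online learning algorithm for matrices that needs neither a learning rate nor a choice of norm. Simultaneously for every unitarily invariant norm, its regret is at most the norm of the comparator times the empirical Rademacher average of the gradients in the dual norm, up to the square root of a logarithm and a lower-order term. Neither overhead can be removed. Each round costs a polylogarithmic number of eigendecompositions. The algorithm comes from a black-box reduction that deletes row and column directions once they have accumulated too much variance. Applied to gradient descent, the same reduction attains the empirical Rademacher complexity of the spectral-norm ball with no logarithmic factor. On $n\times n$ matrices this can improve the guarantees of Shampoo and its one-sided variants by a factor of $\sqrt n$. For tensors of order three, we show that such adaptivity has a polynomial price.

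## 1 Online Learning Without Choosing a Norm

In online linear optimization, a learner plays $W_t$ and then observes a gradient $G_t$, for $t=1,\dots,T$. Its regret against a comparator $U$ is
$$R_T(U)=\sum_{t=1}^T\langle G_t,W_t-U\rangle .$$
Bounds on this quantity extend to convex losses by taking subgradients. A *parameter-free* algorithm competes with every $U$ without tuning, while keeping $R_T(0)\le\epsilon$. Already in one dimension this costs a factor of order $\sqrt{\ln(|U|T/\epsilon)}$ [21].

Cutkosky and Orabona [8] reduce parameter-free learning in a Banach space to learning on its unit ball and in one dimension. This removes the learning rate, but the user must still pick the norm. Their final algorithm competes with all norms at once, and pays the square root of the dimension for it. That price is necessary in general [15]. So we ask whether it can be avoided for a large and natural family of norms.

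For vectors there is a simple answer. Running the one-dimensional algorithm of [8] in each coordinate gives the leading term $\sum_i|u_i|(\sum_t g_{t,i}^2)^{1/2}$, up to logarithms. Let $\xi_t$ be independent random signs. By Khintchine's inequality, this term is at most $\sqrt2\,\|u\|\,\mathbb E\|\sum_t\xi_tg_t\|_\star$ for every norm that is invariant under sign changes.

For $m\times n$ matrices, the natural norms are the *unitarily invariant* ones, which depend only on the singular values. They include the trace, Frobenius and spectral norms. These underlie matrix exponentiated gradient, gradient descent and Shampoo-type methods respectively [23, 13, 3]. Here the coordinate-wise trick is unavailable, because the gradients share no singular basis.

Our main result is an efficient replacement for it. If $\|G_t\|_{\rm op}\le1$, one algorithm guarantees, for every $U$ and **every unitarily invariant norm**,
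$$R_T(U)\le\epsilon+O\left(\sqrt\Lambda\;\|U\|\;\mathbb E\Big\|\sum_{t=1}^T\xi_tG_t\Big\|_\star+\Lambda\|U\|_{\rm tr}\right),\tag{1}$$
where $\Lambda$ is logarithmic in $m+n$, $T$ and $\|U\|_{\rm op}/\epsilon$. The expectation is over the signs only, and the bound holds for every gradient sequence. Even a learner that knows the norm, the value of $\|U\|$, and all the gradients up to sign cannot guarantee less than $\|U\|\,\mathbb E\|\sum_t\xi_tG_t\|_\star$. The last term in (1) is $\Lambda$ times the largest loss that $U$ could suffer in one round.

The closest guarantee is that of Foster, Rakhlin and Sridharan [10]. They attain the empirical Rademacher complexity of one fixed norm, given a Burkholder function for it. They construct such functions for $\ell_p$ and group norms, but their result for Schatten norms is an existence statement. Model selection can combine algorithms for several norms [9, 7, 12], provided that a good algorithm for each is available. The efficient adaptive matrix methods we know measure the gradients through $\sum_tG_tG_t^\top$ and $\sum_tG_t^\top G_t$. This captures the Rademacher complexity of the trace-norm ball up to logarithms [11]. On the spectral-norm ball, the resulting bounds [13, 24, 1] can be too large by a factor of $\sqrt n$. To our knowledge, no efficient algorithm matched (1) even for that single norm.

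We first describe the reduction (Section 2) and prove the estimate that drives it (Section 3). We then use it to obtain (1), along with a concentration inequality for matrix martingales (Section 4), and a bound without logarithms for the spectral norm (Section 5). Both regret bounds extend to arbitrary convex constraints (Section 6). Finally, we show that the terms of (1) are necessary, and that the result does not extend to higher-order tensors (Section 7).

**Notation.** Matrices are real and $m\times n$, with $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $d=m+n$. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. The Ky Fan norms are $\|A\|_{(k)}=\sum_{i\le k}\sigma_i(A)$. We assume that $T$ is known and that $\|G_t\|_{\rm op}\le1$. Our bounds also hold at earlier rounds, by padding with zero gradients. For a fixed gradient sequence, put $X=\sum_t\xi_tG_t$ and
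$$\operatorname{Rad}_T(U)=\mathbb E\max_{O_1,O_2\text{ orthogonal}}\langle X,O_1UO_2\rangle=\sum_i\sigma_i(U)\,\mathbb E\sigma_i(X).$$
The second equality is von Neumann's trace inequality. For every unitarily invariant norm,
$$\operatorname{Rad}_T(U)\le\|U\|\,\mathbb E\|X\|_\star,\tag{2}$$
with equality when the unit ball is the convex hull of the matrices $O_1UO_2$. So adapting to all these norms is the same as bounding the regret by $\operatorname{Rad}_T(U)$. Standard facts of matrix analysis can be found in [4].

## 2 From Arbitrary Gradients to Bounded Variance via Deflation

In this section we show how to turn one gradient sequence into a few sequences whose row and column variances are bounded in advance.

Fix a threshold $s$. We show a base learner only the part of each gradient that lies in the currently active row and column subspaces. When the variance it has been shown reaches $s^2$ in some direction, we delete that direction for good. The learner can still compete with any comparator that avoids the deleted directions. The rest of the comparator is handed to learners with larger thresholds.

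It matters that we accumulate the variance of the *masked* gradients. Once a heavy column has been deleted, it stops making the rows look heavy.

Let $J=\lfloor\log_4T\rfloor+1$ and $s_j=2^j$ for $j=0,\dots,J$. Then $s_J^2>T$ and $J\le2^{J-1}\le\sqrt T$.

> **Algorithm 1: Deflation Reduction**
>
> **Require:** online learners $\mathcal A_0,\dots,\mathcal A_J$ on $\mathbb R^{m\times n}$.
>
> **Initialize:** $C^j_0=0\in\mathbb R^{m\times m}$ and $D^j_0=0\in\mathbb R^{n\times n}$ for all $j$.
>
> **For** $t=1$ **to** $T$:
> 1. For each $j$, let $P^j_t$ and $Q^j_t$ be the orthogonal projections onto the eigenspaces of $C^j_{t-1}$ and $D^j_{t-1}$, respectively, with eigenvalues less than $s_j^2$.
> 2. Get $Z^j_t$ from each $\mathcal A_j$. Play $W_t=\sum_jP^j_tZ^j_tQ^j_t$ and receive $G_t$.
> 3. Send $Y^j_t=P^j_tG_tQ^j_t$ to $\mathcal A_j$.
> 4. Set $C^j_t=C^j_{t-1}+Y^j_t(Y^j_t)^\top$ and $D^j_t=D^j_{t-1}+(Y^j_t)^\top Y^j_t$.

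The projections are a two-sided, deterministic relative of Cuculescu's stopping projections for noncommutative martingales [6], which are used at dyadic thresholds in [19]. Adding the outputs of several learners and splitting the comparator among them follows [7].

Define $P^j_{T+1}$ and $Q^j_{T+1}$ by the rule in step 1. The numbers of deleted directions are
$$p_j=\dim\ker P^j_{T+1},\qquad q_j=\dim\ker Q^j_{T+1}.$$

**Lemma 1.** *For each $j$, the ranges of $P^j_t$ and $Q^j_t$ are nonincreasing in $t$. Moreover, $C^j_T\preceq2s_j^2I$ and $D^j_T\preceq2s_j^2I$. Nothing is deleted at level $J$.*

*Proof.* Drop the index $j$. The matrix $C_{t-1}$ commutes with $P_t$, and $Y_tY_t^\top$ is supported on the range of $P_t$. Hence $C_t$ is block diagonal with respect to the range and kernel of $P_t$. On the kernel it equals $C_{t-1}$, whose eigenvalues there are at least $s^2$. So $\ker P_t\subseteq\ker P_{t+1}$. On the range, its eigenvalues are at most $s^2+1\le2s^2$. Induction gives the bound on $C_T$, and the columns are treated in the same way. Finally, $C^J_t$ and $D^J_t$ have norm at most $T<s_J^2$. ∎

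Write $R^j_T$ for the regret of $\mathcal A_j$ on the gradients $Y^j_t$.

**Theorem 2.** *Fix $U$ and $j_0\in\{0,\dots,J\}$. There is a decomposition $U=\sum_jU_j$ such that $P^j_tU_jQ^j_t=U_j$ for all $t$ and $j$, and*
$$R_T(U)=\sum_{j=0}^JR^j_T(U_j).$$
*It has $U_j=0$ for $j<j_0$ and $\sigma_i(U_{j_0})\le\sigma_i(U)$ for all $i$. For $j>j_0$, it satisfies $\|U_j\|_{\rm op}\le2\|U\|_{\rm op}$ and*
$$\|U_j\|_{\rm tr}\le\|U\|_{(p_{j-1})}+\|U\|_{(q_{j-1})},\qquad\|U_j\|_F^2\le(p_{j-1}+q_{j-1})\|U\|_{\rm op}^2 .$$

*Proof.* Let $E_j$ be the orthogonal projection onto $\bigcap_{l\ge j}\operatorname{range}P^l_{T+1}$. Define $F_j$ in the same way from the $Q^l_{T+1}$. These projections increase with $j$, and $E_J$ and $F_J$ are identities. Intersecting with a subspace of codimension $p$ lowers the dimension by at most $p$. Hence $E_j-E_{j-1}$ and $F_j-F_{j-1}$ are projections of rank at most $p_{j-1}$ and $q_{j-1}$.

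Set $U_{j_0}=E_{j_0}UF_{j_0}$ and, for $j>j_0$,
$$U_j=E_jUF_j-E_{j-1}UF_{j-1}=(E_j-E_{j-1})UF_j+E_{j-1}U(F_j-F_{j-1}).$$
The sum telescopes to $U$. The two terms on the right are orthogonal to each other. They have rank at most $p_{j-1}$ and $q_{j-1}$, and their singular values are at most those of $U$. This gives the norm bounds.

Since $U_j=E_jU_jF_j$, Lemma 1 gives $P^j_tU_jQ^j_t=U_j$. Therefore
$$\langle G_t,W_t-U\rangle=\sum_j\langle G_t,P^j_t(Z^j_t-U_j)Q^j_t\rangle=\sum_j\langle Y^j_t,Z^j_t-U_j\rangle .$$
Summing over $t$ completes the proof. ∎

## 3 From Deleted Directions to Rademacher Averages

The reduction is useful only if few directions are deleted at high thresholds. In this section we show that the deletions at all thresholds together are paid for by the singular values of $X$, up to an absolute constant.

**Theorem 3.** *For every $k\ge1$ and every $U$,*
$$\sum_js_j\min(k,p_j)\le500\,\mathbb E\|X\|_{(k)},\qquad\sum_js_j\|U\|_{(p_j)}\le500\operatorname{Rad}_T(U).$$
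*The same bounds hold with $q_j$ in place of $p_j$.*

We use one deep result, the noncommutative Khintchine inequality of Lust-Piquard and Pisier [16], with the constant of Haagerup and Musat [14]. It states that any matrices $K_1,\dots,K_T$ can be split as $K_t=A_t+B_t$ so that
$$\operatorname{tr}\Big[\Big(\sum_tA_tA_t^\top\Big)^{1/2}\Big]+\operatorname{tr}\Big[\Big(\sum_tB_t^\top B_t\Big)^{1/2}\Big]\le\sqrt3\;\mathbb E\Big\|\sum_t\xi_tK_t\Big\|_{\rm tr}.\tag{3}$$
The real rectangular case follows from the complex square case by padding with zeros and taking real parts. The splitting depends on the whole sequence, and the algorithm never computes it.

The difficulty is that our masks change over time and do not commute with the two square roots in (3). The next lemma handles this with Cholesky factors, which respect all the masks at once. The device is modeled on the use of outer functions in the interpolation of Hardy spaces; see [17] for that subject and its analogue for triangular matrices.

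**Lemma 4.** *Let $P_t$ and $Q_t$ be orthogonal projections with nonincreasing ranges, and let $Y_t=P_t(A_t+B_t)Q_t$. Suppose that $\sum_tY_tY_t^\top\preceq vI$ and $\sum_tY_t^\top Y_t\preceq vI$ for some $v>0$. Then $\sum_t\|Y_t\|_F^2\le4v(a+b)$, where*
$$a=\ln\det\Big(I+\frac1v\sum_tA_tA_t^\top\Big),\qquad b=\ln\det\Big(I+\frac1v\sum_tB_t^\top B_t\Big).$$

*Proof.* Choose an orthonormal basis of $\mathbb R^m$ in which the range of each $P_t$ is spanned by an initial segment. In this basis, let $L$ be the inverse of the lower triangular Cholesky factor of $I+v^{-1}\sum_tA_tA_t^\top$. Then $L$ is lower triangular with positive diagonal, so $P_tL=P_tLP_t$. Also,
$$LL^\top+\frac1v\sum_tLA_tA_t^\top L^\top=I.$$
In particular $\|L\|_{\rm op}\le1$. Taking traces and using $1-x\le-\ln x$ gives
$$\|I-L\|_F^2+\frac1v\sum_t\|LA_t\|_F^2=2\sum_i(1-L_{ii})\le-2\ln\det L=a.\tag{4}$$
The same construction in $\mathbb R^n$ gives a matrix $S$ with $\|S\|_{\rm op}\le1$, $Q_tS=Q_tSQ_t$ and
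$$\|I-S\|_F^2+\frac1v\sum_t\|B_tS^\top\|_F^2\le b.\tag{5}$$

By triangularity, $P_tLY_tS^\top Q_t=P_tL(A_t+B_t)S^\top Q_t$. Hence
$$Y_t=P_t\Big[(I-L)Y_t+LY_t(I-S)^\top+LA_tS^\top+LB_tS^\top\Big]Q_t.$$
The variance assumptions give
$$\sum_t\|(I-L)Y_t\|_F^2\le v\|I-L\|_F^2,\qquad\sum_t\|Y_t(I-S)^\top\|_F^2\le v\|I-S\|_F^2.$$
The squared norm of a sum of four terms is at most four times the sum of their squared norms. Dropping the contractions and applying (4) and (5) finishes the proof. ∎

The logarithm in this lemma lets us sum over the thresholds without paying for their number.

**Lemma 5.** *Let $\Pi$ be an orthogonal projection on $\mathbb R^m$ and let $\mathcal S$ be a set of levels. For each $j\in\mathcal S$, let $\tau_j\le T$ be such that $\Pi$ commutes with $P^j_t$ for all $t\le\tau_j$. Then*
$$\sum_{j\in\mathcal S}\frac{\operatorname{tr}(\Pi C^j_{\tau_j})}{s_j}\le62\,\mathbb E\|\Pi X\|_{\rm tr}.$$

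*Proof.* Split $\Pi G_t=A_t+B_t$ as in (3). Let $\lambda_i$ list the eigenvalues of both square roots there, and put
$$\phi(s)=\sum_i\ln\Big(1+\frac{\lambda_i^2}{2s^2}\Big).$$
For $t\le\tau_j$ we have $\Pi Y^j_t=P^j_t(A_t+B_t)Q^j_t$. By Lemma 1, these matrices satisfy the assumptions of Lemma 4 with $v=2s_j^2$. Extending the sums inside the determinants to all $t\le T$ only increases them. So
$$\operatorname{tr}(\Pi C^j_{\tau_j})=\sum_{t\le\tau_j}\|\Pi Y^j_t\|_F^2\le8s_j^2\phi(s_j).$$
Since $\phi$ is nonincreasing, $s_j\phi(s_j)\le2\int_{s_j/2}^{s_j}\phi$. Using $\int_0^\infty\ln(1+x^2/s^2)\,ds=\pi x$ for $x\ge0$, the sum in the lemma is at most
$$16\int_0^\infty\phi(s)\,ds=8\sqrt2\,\pi\sum_i\lambda_i\le8\sqrt6\,\pi\,\mathbb E\|\Pi X\|_{\rm tr}.$$
Finally, $8\sqrt6\,\pi<62$. ∎

*Proof of Theorem 3.* Put $a_j=\min(k,p_j)$. Group the levels with $a_j>0$ by the value of $\lfloor\log_2(k/a_j)\rfloor$, and let $\mathcal S$ contain the largest level of each group. Within a group, the $a_j$ differ by a factor of at most two and the $s_j$ are distinct powers of two. Therefore
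$$\sum_js_ja_j\le4\sum_{j\in\mathcal S}s_ja_j,\qquad\sum_{j\in\mathcal S}a_j\le2k.$$

For $j\in\mathcal S$, let $\tau_j$ be the first $t$ with $\dim\ker P^j_{t+1}\ge a_j$. Choose a subspace $V_j$ of dimension $a_j$ with
$$\ker P^j_{\tau_j}\subseteq V_j\subseteq\ker P^j_{\tau_j+1}.$$
Let $\Pi$ be the orthogonal projection onto $\sum_{j\in\mathcal S}V_j$, which has rank at most $2k$.

For $t\le\tau_j$, the range of $\Pi$ contains $\ker P^j_t$, so $\Pi$ commutes with $P^j_t$. Also, $x^\top C^j_{\tau_j}x\ge s_j^2$ for every unit vector $x\in V_j$, so $\operatorname{tr}(\Pi C^j_{\tau_j})\ge s_j^2a_j$. Lemma 5 now gives
$$\sum_{j\in\mathcal S}s_ja_j\le62\,\mathbb E\|\Pi X\|_{\rm tr}\le62\,\mathbb E\|X\|_{(2k)}\le124\,\mathbb E\|X\|_{(k)}.$$
This proves the first inequality.

For the second, let $\delta_k=\sigma_k(U)-\sigma_{k+1}(U)\ge0$. Summation by parts gives
$$\|U\|_{(p)}=\sum_k\delta_k\min(k,p),\qquad\operatorname{Rad}_T(U)=\sum_k\delta_k\,\mathbb E\|X\|_{(k)}.$$
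Multiply the first inequality by $\delta_k$ and sum over $k$. Transposing the gradients gives the statements for $q_j$. ∎

## 4 Reduction to Adapt to Every Unitarily Invariant Norm

We now need a base learner for just one geometry, the trace norm. Matrix exponentiated gradient [23] with a second-order correction [20], summed over a grid of learning rates, is enough. The following guarantee uses only known techniques (see also [11]), and we prove it in Appendix A.

**Proposition 6.** *For every $\epsilon_0>0$ there is an algorithm with the following guarantee. Let $\|Y_t\|_{\rm op}\le1$ and $v=\max(\|\sum_tY_tY_t^\top\|_{\rm op},\|\sum_tY_t^\top Y_t\|_{\rm op})$. Then its regret against any $U$ is at most*
$$\epsilon_0+\|U\|_{\rm tr}\big(3\sqrt{v\Lambda_0}+4\Lambda_0\big),\qquad\Lambda_0=\ln\Big(e+\frac{2dT\|U\|_{\rm op}}{\epsilon_0}\Big).$$
*It computes $J$ exponentials of symmetric $d\times d$ matrices per round.*

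**Theorem 7.** *Run Algorithm 1 with copies of this learner and $\epsilon_0=\epsilon/(J+1)$. There is an absolute constant $c$ such that, for every gradient sequence and every $U$,*
$$R_T(U)\le\epsilon+c\sqrt\Lambda\operatorname{Rad}_T(U)+13\Lambda\|U\|_{\rm tr},\qquad\Lambda=\ln\Big(e+\frac{8dT^2\|U\|_{\rm op}}{\epsilon}\Big).$$
*Hence (1) holds for all unitarily invariant norms simultaneously. Each round takes $O(J^2)$ eigendecompositions and products of matrices of size at most $d\times d$.*

*Proof.* Let $j_0$ be the smallest level with $s_j\ge\sqrt\Lambda$, or $J$ if there is none. Since $\Lambda\ge1$, we have $s_{j_0}\le2\sqrt\Lambda$. Take the decomposition from Theorem 2.

We have $\|U_j\|_{\rm op}\le2\|U\|_{\rm op}$ and $J+1\le2T$, so $\Lambda_0\le\Lambda$ for each $U_j$. Lemma 1 and Proposition 6 give
$$R^j_T(U_j)\le\epsilon_0+\|U_j\|_{\rm tr}\big(3\sqrt{2\Lambda}\,s_j+4\Lambda\big).$$
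The factor in parentheses is at most $13\Lambda$ for $j=j_0$, and at most $9\sqrt\Lambda\,s_j$ for $j>j_0$. Using $s_j=2s_{j-1}$, we obtain
$$R_T(U)\le\epsilon+13\Lambda\|U\|_{\rm tr}+18\sqrt\Lambda\sum_js_j\big(\|U\|_{(p_j)}+\|U\|_{(q_j)}\big).$$
Theorem 3 bounds the sum by $1000\operatorname{Rad}_T(U)$, and (2) then gives (1). ∎

The usual worst-case bounds follow. If the dual norm has type 2 constant $\tau$, then by definition $\mathbb E\|X\|_\star\le\tau(\sum_t\|G_t\|_\star^2)^{1/2}$. The algorithm attains this for every invariant norm without being given a regularizer for any of them. On $n\times n$ matrices it takes $O(n^3\ln^2T)$ time per round, compared with at least $n^4$ for the all-norms algorithm of [8].

The result also covers models made of several matrices $U=(U^1,\dots,U^h)$, such as the layers of a network. Run one copy on each block, with budget $\epsilon/h$. The blocks can be rotated independently, so $\sum_l\operatorname{Rad}_T(U^l)\le\|U\|\,\mathbb E\|X\|_\star$ for every norm on the product space that is unitarily invariant in each block. Thus the algorithm also adapts to the way the norms of the blocks are combined. Blocks of size $1\times1$ recover the coordinate-wise guarantee of Section 1.

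Regret bounds imply martingale tail bounds [18]. The matrix Freedman inequality [22] controls the spectral norm. Theorem 7 gives an empirical counterpart for all invariant norms on a single event.

**Corollary 8.** *Let $G_1,\dots,G_T$ be martingale differences with $\|G_t\|_{\rm op}\le1$, and let $\Lambda=\ln(e+8dT^2/\delta)$. With probability at least $1-\delta$, for all $t\le T$ and all unitarily invariant norms,*
$$\Big\|\sum_{r\le t}G_r\Big\|\le c\sqrt\Lambda\;\mathbb E_\xi\Big\|\sum_{r\le t}\xi_rG_r\Big\|+14\Lambda\|I_{m\times n}\|,$$
*where $I_{m\times n}$ is the rectangular identity matrix.*

*Proof.* Run the algorithm with $\epsilon=\delta$. The process $\mathrm{Wealth}_t=\delta-\sum_{r\le t}\langle G_r,W_r\rangle$ is a martingale. It is nonnegative by Theorem 7 at $U=0$. By Ville's inequality, it never exceeds $1$ with probability at least $1-\delta$. On this event,
$$-\Big\langle\sum_{r\le t}G_r,U\Big\rangle=R_t(U)-\delta+\mathrm{Wealth}_t\le R_t(U)-\delta+1$$
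for every $U$. Maximizing over partial isometries of rank $k$ proves the claim for $\|\cdot\|_{(k)}$.

So the singular values of $\sum_{r\le t}G_r$ are weakly majorized by the numbers $c\sqrt\Lambda\,\mathbb E_\xi\sigma_i(\sum_{r\le t}\xi_rG_r)+14\Lambda$, for $i\le\min(m,n)$. Ky Fan's dominance theorem and Jensen's inequality give the claim for every invariant norm. ∎

## 5 Gradient Descent for the Spectral Norm

The reduction is also useful with a base learner that is not parameter-free. When the comparators are bounded in spectral norm, plain gradient descent suffices and the logarithms disappear.

**Theorem 9.** *Run Algorithm 1 with $Z^j_1=0$ and $Z^j_{t+1}=Z^j_t-Y^j_t/s_j$. Then, for all $U$ with $\|U\|_{\rm op}\le1$,*
$$R_T(U)\le155\,\mathbb E\Big\|\sum_t\xi_tG_t\Big\|_{\rm tr}+\frac{\min(m,n)}2 .$$

*Proof.* Apply Theorem 2 with $j_0=0$. The standard bound for gradient descent is
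$$R^j_T(U_j)\le\frac{s_j}2\|U_j\|_F^2+\frac{\operatorname{tr}C^j_T}{2s_j}.$$
We have $\|U_0\|_F^2\le\min(m,n)$, and $\|U_j\|_F^2\le p_{j-1}+q_{j-1}$ for $j\ge1$. Since $\operatorname{tr}C^j_T=\operatorname{tr}D^j_T$, both $p_j$ and $q_j$ are at most $\operatorname{tr}C^j_T/s_j^2$. Summing gives
$$R_T(U)\le\frac{\min(m,n)}2+\frac52\sum_j\frac{\operatorname{tr}C^j_T}{s_j}.$$
Now apply Lemma 5 with $\Pi=I$ and $\tau_j=T$. ∎

To see the gain, let $m=n$ and let $T\ge n^2$ be a multiple of $2n$. Let the gradients cycle through $e_ie_1^\top$ and $e_1e_i^\top$ for $i=1,\dots,n$, with arbitrary signs. Then $X$ has rank at most two, so $\mathbb E\|X\|_{\rm tr}\le\sqrt{2T}$ and Theorem 9 gives $O(\sqrt T)$.

In contrast, both $\sum_tG_tG_t^\top$ and $\sum_tG_t^\top G_t$ dominate $\frac T{2n}I$. The bound for one-sided Shampoo [24, 1] is proportional to the trace of the square root of one of these matrices, which is at least $\sqrt{nT/2}$. The bound for two-sided Shampoo [13] is larger still. For an orthogonal comparator, the Frobenius-norm bound and the all-norms bound of [8] are also at least of order $\sqrt{nT}$. The comparison is unchanged if the rows and columns are rotated by unknown orthogonal matrices.

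## 6 Extension to Constrained Domains

So far the learner may play any matrix. The constraint reduction of [8] modifies the gradients, which can change their Rademacher average. Instead, we project the states of all the base learners jointly.

**Theorem 10.** *Let $\mathcal W$ be a nonempty closed convex set. With one Bregman projection per round, the algorithms of Theorems 7 and 9 can be made to play in $\mathcal W$, with the same regret bounds for comparators in $\mathcal W$.*

*Proof.* Consider Theorem 9 first. Before playing in round $t$, project the tuple $(Z^j)_j$ onto the closed convex set
$$\Omega_t=\Big\{(Z^j)_j:\ \sum_jP^j_tZ^jQ^j_t\in\mathcal W\Big\},$$
using the squared norm $\sum_js_j\|Z^j\|_F^2$. The set is nonempty because level $J$ is never masked. For $U\in\mathcal W$, the tuple $(U_j)_j$ of Theorem 2 lies in every $\Omega_t$. So the projection cannot increase $\sum_j\frac{s_j}2\|Z^j-U_j\|_F^2$. The gradient descent inequalities, summed over $j$, therefore telescope as before.

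For Theorem 7, the state is a tuple of positive definite matrices $M^{j,\eta}$, and each $Z^j$ is a linear function of it (Appendix A). Project onto the tuples whose outputs lie in $\Omega_t$, using the divergence $\sum_{j,\eta}\eta^{-1}\Delta(\cdot,M^{j,\eta})$ defined there. This set contains a positive definite tuple, because the outputs depend only on off-diagonal blocks. Hence the projection exists, is positive definite, and does not increase the divergence from any feasible tuple [2]. The comparator tuple used in Appendix A has outputs $(U_j)_j$, so it is feasible in every round. Thus inequality (6), summed over $j$ and $\eta$, telescopes as before. ∎

This projection is a convex program whose cost depends on $\mathcal W$. The running time in Theorem 7 refers to the unconstrained algorithm.

## 7 The Limits of Adapting to Many Norms

We first check that no term of Theorem 7 can be dropped. The factor $\sqrt{\ln(T\|U\|_{\rm op}/\epsilon)}$ is already needed when $m=n=1$ [21]. The next proposition covers the Rademacher average, the factor $\sqrt{\ln d}$ and the additive term. Its arguments are standard. In particular, part (b) is a version of the known lower bound on the decoupling constant of $\ell_\infty^n$ (see [5]). The proofs for this section are in Appendix B.

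**Proposition 11.** *Fix any deterministic algorithm.*

*(a) For all $G_1,\dots,G_T$ and $U$, there are signs for the gradients and a comparator $U'=O_1UO_2$, with $O_1,O_2$ orthogonal, such that $R_T(U')\ge\operatorname{Rad}_T(U')$.*

*(b) Let $m=n=2^k$ and let $k$ divide $T$. There are a sequence and a rank-one $U$ of norm one with $R_T(U)\ge\sqrt{kT/2}$ and $\operatorname{Rad}_T(U)\le6\sqrt T$.*

*(c) Suppose that $R_T(0)\le\epsilon$ on all sequences, and that $\gamma=\ln(\|U\|_{\rm tr}/\epsilon)$ lies in $[1,T]$. There is a sequence with $R_T(U)\ge(\gamma-1)\|U\|_{\rm tr}$ and $\operatorname{Rad}_T(U)\le\gamma\|U\|_{\rm tr}/\sqrt T$.*

Shampoo is defined for tensors of any order, so one might hope to extend Theorem 7 to them. Consider tensors of shape $n_1\times\dots\times n_r$, with $n_1\ge\dots\ge n_r$ and $r\ge3$. Define $\operatorname{Rad}_T(U)$ by maximizing over an orthogonal transformation of each mode. As in (2), this is the best value of $\|U\|\,\mathbb E\|X\|_\star$ over invariant norms. Let $N=n_3\cdots n_r$, and suppose that $\|G_t\|_F\le1$.

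**Theorem 12.** *Let $T$ be a multiple of $n_2^2N$. For every deterministic algorithm there are a sequence and a comparator with $\|U\|_F=1$ such that*
$$R_T(U)\ge\sqrt{T/2},\qquad\operatorname{Rad}_T(U)=O\Big(\sqrt{\frac{Tr\ln r}N}\Big).$$
*Conversely, applying Theorem 7 to each of the $N$ matrix slices $U^l$ gives*
$$R_T(U)\le\epsilon+cN\sqrt\Lambda\operatorname{Rad}_T(U)+13\Lambda\sum_l\|U^l\|_{\rm tr},$$
*where $\Lambda=\ln(e+8(n_1+n_2)NT^2\|U\|_F/\epsilon)$.*

For fixed order, the price of adapting to all invariant norms thus lies between $\sqrt N$ and $N$, up to logarithms. It is polylogarithmic exactly when the modes other than the two largest have polylogarithmic total size. For $n\times n\times n$ tensors it is at least of order $\sqrt n$.

## 8 Conclusions

A learner over matrices does not need to be told which unitarily invariant norm to use. One efficient algorithm attains the empirical Rademacher complexity of all of them, with the same kind of overhead that parameter-free learning already requires for vectors. The reduction behind it also gives a bound without logarithms for the spectral norm. We have not optimized the constants, and they are large. We leave open the exact price for tensors, and a description of all the symmetry groups for which the price is logarithmic.

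## References

[1] K. An et al. ASGO: Adaptive structured gradient optimization. 2025.

[2] H. Bauschke and J. Borwein. Legendre functions and the method of random Bregman projections. *J. Convex Anal.*, 1997.

[3] J. Bernstein and L. Newhouse. Old optimizer, new norm: An anthology. 2024.

[4] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[5] S. Cox and S. Geiss. On decoupling in Banach spaces. arXiv:1805.12377.

[6] I. Cuculescu. Martingales on von Neumann algebras. *J. Multivariate Anal.*, 1971.

[7] A. Cutkosky. Combining online learning guarantees. *COLT*, 2019.

[8] A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.

[9] D. Foster, S. Kale, M. Mohri and K. Sridharan. Parameter-free online learning via model selection. *NeurIPS*, 2017.

[10] D. Foster, A. Rakhlin and K. Sridharan. ZigZag: A new approach to adaptive online learning. *COLT*, 2017.

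[11] D. Foster, A. Rakhlin and K. Sridharan. Online learning: Sufficient statistics and the Burkholder method. *COLT*, 2018.

[12] S. Gupta, J. Moondra and M. Singh. Block-norm geometries for online mirror descent with sparse losses. arXiv:2602.13177.

[13] V. Gupta, T. Koren and Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. *ICML*, 2018.

[14] U. Haagerup and M. Musat. On the best constants in noncommutative Khintchine-type inequalities. *J. Funct. Anal.*, 2007.

[15] H. Luo, A. Agarwal, N. Cesa-Bianchi and J. Langford. Efficient second order online learning by sketching. *NeurIPS*, 2016.

[16] F. Lust-Piquard and G. Pisier. Non commutative Khintchine and Paley inequalities. *Ark. Mat.*, 1991.

[17] G. Pisier. Interpolation between $H^p$ spaces and non-commutative generalizations I. *Pacific J. Math.*, 1992.

[18] A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*, 2017.

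[19] N. Randrianantoanina. A weak type inequality for non-commutative martingales and applications. *Proc. London Math. Soc.*, 2005.

[20] J. Steinhardt and P. Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. *ICML*, 2014.

[21] M. Streeter and H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. *NeurIPS*, 2012.

[22] J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.

[23] K. Tsuda, G. Rätsch and M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 2005.

[24] S. Xie et al. Structured preconditioners in adaptive optimization: A unified analysis. *ICML*, 2025.

## Appendix

Appendix A constructs the base learner of Proposition 6. Appendix B proves the results of Section 7.

### A Proof of Proposition 6

For each $\eta\in\{2^{-1},\dots,2^{-J}\}$, the learner keeps a positive definite $d\times d$ matrix $M^\eta_t$. It starts from $M^\eta_1=\beta\eta I$, where $\beta=\epsilon_0/(dJ)$. Its output $Z_t$ is twice the upper right $m\times n$ block of $\sum_\eta M^\eta_t$. On receiving $Y_t$, it sets
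$$H_t=\begin{pmatrix}0&Y_t\\Y_t^\top&0\end{pmatrix},\qquad M^\eta_{t+1}=\exp\big(\ln M^\eta_t-\eta H_t-\eta^2H_t^2\big).$$
Then $\langle Y_t,Z_t\rangle=\sum_\eta\langle H_t,M^\eta_t\rangle$ and $\|\sum_tH_t^2\|_{\rm op}=v$.

For $A\succeq0$ and $M\succ0$, let
$$\Delta(A,M)=\operatorname{tr}(A\ln A-A\ln M-A+M).$$
This is a Bregman divergence, so it is nonnegative. Since $e^{-x-x^2}\le1-x$ for $|x|\le1/2$, the Golden–Thompson inequality gives
$$\operatorname{tr}M^\eta_{t+1}\le\operatorname{tr}M^\eta_t-\eta\langle H_t,M^\eta_t\rangle.$$
Substituting the update into $\Delta$, we obtain for every $A\succeq0$
$$\langle H_t,M^\eta_t-A\rangle\le\frac{\Delta(A,M^\eta_t)-\Delta(A,M^\eta_{t+1})}\eta+\eta\langle A,H_t^2\rangle.\tag{6}$$

Take a singular value decomposition $U=\sum_i\sigma_ia_ib_i^\top$. Let $z_i\in\mathbb R^d$ be the concatenation of $a_i$ and $b_i$, and put $A_U=\frac12\sum_i\sigma_iz_iz_i^\top$. Twice the upper right block of $A_U$ is $U$, so $\langle H_t,A_U\rangle=\langle Y_t,U\rangle$. The nonzero eigenvalues of $A_U$ are the nonzero $\sigma_i$. Since $1/(\beta\eta)\le dJ2^J/\epsilon_0\le2dT/\epsilon_0$, we have
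$$\Delta(A_U,M^\eta_1)\le\Lambda_0\|U\|_{\rm tr}+d\beta\eta,\qquad\Delta(0,M^\eta_1)=d\beta\eta.$$

Sum (6) over $t$ and over the grid, using $A=A_U$ for one rate $\eta$ and $A=0$ for the others. The regret is at most
$$\epsilon_0+\|U\|_{\rm tr}\Big(\frac{\Lambda_0}\eta+\eta v\Big).$$
Let $\eta_\star=\min(1/2,\sqrt{\Lambda_0/v})$. Since $v\le T$ and $\Lambda_0\ge1$, we have $\eta_\star\ge2^{-J}$. So the grid contains a rate in $[\eta_\star/2,\eta_\star]$. For that rate, $\Lambda_0/\eta+\eta v\le4\Lambda_0+3\sqrt{v\Lambda_0}$. ∎

### B Proofs of Proposition 11 and Theorem 12

We use two facts. If each gradient is multiplied by a fresh random sign, the learner's expected loss is zero. Also, a sum of $l$ independent signs has expected absolute value at least $\sqrt{l/2}$.

*Proof of Proposition 11.*

(a) Present the gradients $\xi_tG_t$. The expected maximum of $R_T(O_1UO_2)$ over $O_1,O_2$ equals $\operatorname{Rad}_T(U)$. This quantity is unchanged by the signs and by rotating $U$, so some choice of signs proves the claim.

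(b) Use diagonal gradients in $k$ phases of length $T/k$. Initially all $2^k$ indices are alive. In phase $i$, let $B_i$ be diagonal, with $+1$ on half of the living indices, $-1$ on the other half, and $0$ elsewhere. Present $B_i$ with a fresh random sign in each round. At the end of the phase, keep alive the half with the smaller loss.

If $l$ is the last survivor, the expected loss of $U=e_le_l^\top$ is at most $-k\sqrt{T/(2k)}$. So some realization has $R_T(U)\ge\sqrt{kT/2}$.

Fix that realization and form $X$ with new signs. Let $\Theta_i$ be the contribution of the first $i$ phases to $X_{ll}$. This is a martingale with $\mathbb E\Theta_k^2=T$. An index eliminated in phase $i$ has diagonal entry $2\Theta_{i-1}-\Theta_i$. By Doob's inequality,
$$\operatorname{Rad}_T(U)=\mathbb E\|X\|_{\rm op}\le3\,\mathbb E\max_i|\Theta_i|\le6\sqrt T.$$

(c) Put $\mathrm{Wealth}_t=\epsilon-\sum_{r\le t}\langle G_r,W_r\rangle$. Padding with zeros shows that it is nonnegative for every $t$ and every sequence. Taking the worst possible next gradient gives $\|W_t\|_{\rm tr}\le\mathrm{Wealth}_{t-1}$.

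Let $O$ be the partial isometry in the polar decomposition of $U$, and present $G_t=-(\gamma/T)O$ in every round. Then $\mathrm{Wealth}_T\le\epsilon(1+\gamma/T)^T\le\|U\|_{\rm tr}$. Hence
$$R_T(U)=\epsilon-\mathrm{Wealth}_T+\gamma\|U\|_{\rm tr}\ge(\gamma-1)\|U\|_{\rm tr}.$$
On the other hand, $\operatorname{Rad}_T(U)=(\gamma/T)\|U\|_{\rm tr}\,\mathbb E|\sum_t\xi_t|\le\gamma\|U\|_{\rm tr}/\sqrt T$. ∎

*Proof of Theorem 12.* Restrict the first mode to its first $n_2$ coordinates. The resulting subspace has $b=n_2^2N$ standard basis tensors. Present each of them $T/b$ times, with random signs. The sum of the gradients has expected entrywise $\ell_1$ norm at least $b\sqrt{T/(2b)}$, and so expected Frobenius norm at least $\sqrt{T/2}$. Thus, for some realization, some unit tensor $U$ in the subspace has $R_T(U)\ge\sqrt{T/2}$.

Since $X$ lies in the same subspace, $\operatorname{Rad}_T(U)\le\mathbb E\sup_{V\in\mathcal V}\langle X,V\rangle$, where
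$$\mathcal V=\{(K_1\otimes\dots\otimes K_r)U:\ \|K_i\|_{\rm op}\le1\}$$
and each $K_i$ is square of size at most $n_2$. Covering each $K_i$ to accuracy $\delta/r$ in operator norm covers $\mathcal V$ to accuracy $\delta$ in Frobenius norm. For $\delta\le1$, this takes at most $(3r/\delta)^{rn_2^2}$ points. The set $\mathcal V$ lies in the unit ball, and the process $\langle X,V\rangle$ is subgaussian for the metric $\sqrt{T/b}\,\|\cdot\|_F$. Dudley's entropy bound gives
$$\operatorname{Rad}_T(U)=O\Big(\sqrt{\frac Tb}\int_0^1\sqrt{rn_2^2\ln(3r/\delta)}\,d\delta\Big)=O\Big(\sqrt{\frac{Tr\ln r}N}\Big).$$

For the upper bound, give each slice the budget $\epsilon/N$. A coordinate projection $e_ie_i^\top$ is an average of diagonal sign matrices. So rotating the first two modes of $U$ and then zeroing all slices but one gives a point in the convex hull of the orbit of $U$. Hence the matrix Rademacher average of each slice is at most $\operatorname{Rad}_T(U)$. Summing the $N$ bounds of Theorem 7 completes the proof. ∎
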